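# Sharp run time estimation of the convergence rate of Random Restart searches of bounded depth, with an application to the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The convergence rate of iterated improvement with random restart (I2R2) is governed by the root $\eta>1$ of its fundamental polynomial. Mendivil, Shonkwiler and Spruill found the variance of the run time estimate of $\eta$ to first order. We replace their approximation by a Gaussian tail bound for an explicit transform of the estimate. It holds for every number of restarts, every goal basin size $0<\theta<1$, and every search whose descents take at most $D$ iterations. Its exponent is within a factor $32/27$ of the best possible.

When $\theta\le 1/2$ is known and $D\ge2$, we determine up to absolute constants, for all $t$, the least worst case error of any estimate made from the descent lengths seen in $t$ iterations. In the worst case the $t^{-1/2}$ law sets in only when $t$ reaches the order of $D(1-\theta)^{-D}$. If descents may be paused, we also find the exact optimal asymptotic variance per iteration, for fixed $D$ and positive coefficients. It can be smaller than that of the usual estimate by a factor arbitrarily close to $D$.

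**Keywords:** iterated improvement, random restart, fundamental polynomial, minimax estimation.

## §1 Introduction

This paper determines how accurately a Random Restart search can measure its own rate of convergence. The setting is that of Mendivil, Shonkwiler and Spruill [1]. A point of a finite domain is drawn at random and improved step by step until it is a local minimizer, after which a new point is drawn. With probability $\theta\in(0,1)$ a restart falls in the goal basin. Otherwise it begins a *descent* lasting $L$ iterations, the restart included.

Let $D$ be an upper bound for $L$ and let $q_j=\Pr(L=j)$, $1\le j\le D$. (Our index exceeds that of [1] by one.) Put $\beta=\mathbb E L$ and $h(x)=\mathbb E x^L$. The *fundamental polynomial* is

$$f(x)=(1-\theta)h(x)-1 ,$$

and its positive root $\eta$ is the reciprocal of the *retention* $\lambda$, the geometric rate at which the probability of failure decays.

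As in [1], a hit on the goal basin is noted and the run continues. The lengths $L_1,L_2,\dots$ of the non-goal descents are then independent with law $q$. If $\theta$ is known, replacing $q$ by the empirical law of $L_1,\dots,L_R$ gives the *run time estimate* $\hat\eta_R$.

The central result of [1] on estimation, Theorem 6 there, is

$$\operatorname{var}(\Delta\eta)=\frac1R\,\frac{f(\eta^2)}{f'(\eta)^2},\tag{1}$$

where $\Delta\eta$ is the linear part of the error and all coefficients are estimated by their frequencies. As $\theta\to0$ with $q$ fixed, (1) is asymptotic to $\theta/(\beta^2R)$, while $\eta-1\sim\theta/\beta$. So (1) promises no significant digit of $\eta-1$ until $R$ is of order $1/\theta$, by which time the search is expected to be over. Theorems 3 and 5 of [1] show, again to first order, that much of the error cancels when $\theta$ is supplied. None of these results bounds the actual error at a given $R$, or compares it with that of other estimates.

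### Results

Our main inequality concerns the decreasing function

$$\Psi(x)=\left(\frac{\theta}{(1-\theta)\,x^D\log x^D}\right)^{1/2},\qquad x>1 .$$

In Section 2 we show that $\Psi(\eta)$ is a Lipschitz function of the square roots of the $q_j$, with an absolute constant. In Section 3 we deduce that, for every $\theta$, $D$, $q$, $R$ and $z>0$,

$$\Pr\Big(\sup_{n\ge R}|\Psi(\hat\eta_n)-\Psi(\eta)|>z\Big)\le 2e^{-27Rz^2/32}.$$

Given $\theta$ and $D$, this is a confidence interval involving no unknown quantity. If $\theta\le1/2$ and $\theta D\le1$, it yields $\log\eta$ to relative accuracy $\varepsilon$ in $O(D/\varepsilon^2)$ iterations, however small $\theta$ is. A companion inequality, with the best possible exponent, covers the case in which $\theta$ is unknown but hits are recognized.

In Section 4 we show that, for known $\theta\le1/2$ and $D\ge2$, the minimax root mean square error over all estimates based on the descent lengths in $t$ iterations has exact order

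$$\rho=\theta\,\min\left\{1,\ \frac{1}{1+\theta D}\log\Big(1+\sqrt{D(1-\theta)^{-D}/t}\Big)\right\}.\tag{2}$$

The run time estimate attains this order. On a particular instance, however, it can be beaten by pausing descents. In Section 5 we find the best asymptotic constant for fixed $D$ and give a schedule which attains it. Section 6 applies the bounds to the Traveling Salesman Problem (TSP).

### Earlier work

The number $\log\eta$ is an adjustment coefficient in the sense of risk theory, and its reciprocal is an exponential Orlicz norm of $L$. Central limit theorems for such empirical roots are known; see Grandell [2], Csörgő and Teugels [3] and Mies [4]. Mies also shows that no estimate has a uniform rate when only the Orlicz norm is bounded. Formula (2) measures that breakdown as the range $D$ grows. Henkes, van Parys and Zwart [5] study the empirical adjustment coefficient in a large deviation limit.

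Finite sample bounds for general classes of risk measures are given in [6] and [7]. Their constants depend on the loss function, here an exponential, and they do not determine the joint dependence on $\theta$ and $D$.

Truncating simulations to save work is an established idea [8], [9], [10]. The deterministic allocation problem in Section 5 was solved by Rhee and Glynn [8] and, by a convex hull, by Kahalé [9]. What we add is that its value is a lower bound for every adaptive schedule and every estimate of $\eta$, and that it is attained without knowing $q$, uniformly in $\theta\le1/2$.

Our general tools are classical. They are the spherical geometry of Bhattacharyya and Rao, the entropy form of Chernoff's bound [11], Le Cam's two point method [12], and the van Trees inequality [13].

## §2 The root as a function of the coefficients

Throughout we write

$$b=\frac1{1-\theta},\qquad a=b-1,\qquad \kappa=\log b,\qquad \gamma=\log\eta .$$

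Thus $\eta=\eta(q)$ solves $\mathbb E\,\eta^L=b$. We have $0<\gamma\le\kappa\le a$, and Jensen's inequality gives

$$\gamma\beta\le\kappa .\tag{3}$$

To treat unknown $\theta$ we also consider the law $p$ of the full outcome of a restart, which is either "goal" or a length in $\{1,\dots,D\}$. On the outcome "goal" we read $x^L$ and $Lx^L$ as $0$. Then $\eta(p)$ solves $\mathbb E_p\,\eta^L=1$, with $\eta(p)=\infty$ if the goal has mass 1. Put

$$\Phi(x)=\arccos x^{-D/2},\qquad 1\le x\le\infty .$$

**Definition 1.** The *angle* between two laws on a finite set is $\alpha(q,q')=\arccos\sum_j\sqrt{q_jq_j'}$. Their *relative entropy* is $H(q'|q)=\sum_j q_j'\log(q_j'/q_j)$.

Jensen's inequality, together with $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi/2]$, gives

$$H(q'|q)\ge-2\log\cos\alpha(q,q')\ge\alpha(q,q')^2 .\tag{4}$$

The choice of $\Psi$ comes from the following moment inequality.

**Lemma 1.** *If $0<X\le y$ and $\mathbb E(e^X-1)=a$, then*

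$$\frac{a(1+y)^2}{ye^y}\cdot\frac{\mathbb E(e^X-1)^2}{(\mathbb E\,Xe^X)^2}\le\frac{32}{27}.$$

*Proof.* Let $m=\mathbb E[X(e^X-1)]/a$, so that $0<m\le y$. By convexity $e^X-1\le X(e^y-1)/y$, and hence

$$\mathbb E(e^X-1)^2\le am\,(e^y-1)/y .$$

The inequality $\tanh(x/2)\le x/2$ can be written

$$xe^x\ge(1+x/2)(e^x-1),\qquad x\ge0,\tag{5}$$

so $\mathbb E\,Xe^X\ge a(1+m/2)$. The quantity to be bounded is therefore at most

$$\frac{(1+y)^2(1-e^{-y})}{y^2}\cdot\frac{m}{(1+m/2)^2}.$$

The second factor increases on $[0,2]$ and never exceeds $1/2$. If $y\ge2$, the product is at most $9/8<32/27$. If $y\le2$, replace $m$ by $y$ and apply (5) at $x=y$. The product is then at most $(1+y)^2/(1+y/2)^3$, whose maximum is $32/27$, at $y=1$. ∎

**Theorem 1.** *(a) For fixed $\theta\in(0,1)$ and any laws $q,q'$ on $\{1,\dots,D\}$,*

$$|\Psi(\eta(q))-\Psi(\eta(q'))|^2\le\tfrac{32}{27}\,\alpha(q,q')^2 .$$

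*(b) For any outcome laws $p,p'$, where $p$ has goal mass in $(0,1)$,*

$$|\Phi(\eta(p))-\Phi(\eta(p'))|^2\le D\,\alpha(p,p')^2 .$$

*Proof.* The square roots of the two laws are unit vectors. Join them by the great circle arc $\xi(r)$, $0\le r\le\alpha$, traversed at unit speed. The numbers $\xi_j(r)^2$ form a law. Let $e^{\gamma(r)}$ be its root and put $Y=e^{\gamma(r)L}$. The function $\gamma$ is positive and smooth on $[0,\alpha)$, and continuous at $\alpha$ as a map into $[0,\infty]$.

Along the arc $\mathbb EY$ is constant. Differentiate, and use $\sum_j\xi_j\xi_j'=0$, to get

$$\gamma'\,\mathbb E(LY)=-2\sum_j\xi_j\xi_j'(Y_j-1).$$

By the Cauchy–Schwarz inequality,

$$\gamma'^2\le\frac{4\,\mathbb E(Y-1)^2}{(\mathbb E\,LY)^2}.\tag{6}$$

For (a), put $X=\gamma L$ and $y=\gamma D$. Then

$$\Psi^2=\frac a{ye^y},\qquad \frac{d\log\Psi}{d\log\gamma}=-\frac{1+y}2 .\tag{7}$$

By (6) and (7), $(d\Psi/dr)^2$ is at most the left side of Lemma 1. Integration over the arc proves (a).

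For (b), we have $\mathbb EY=1$, so $m=\mathbb E(LY)\ge1$. By convexity,

$$\mathbb E(Y-1)^2=\mathbb E\,Y(Y-1)\le m\,(e^{\gamma D}-1)/D .$$

Hence $\gamma'^2\le4(e^{\gamma D}-1)/D$ by (6). Since $d\Phi/d\gamma=\frac D2(e^{\gamma D}-1)^{-1/2}$, we obtain $(d\Phi/dr)^2\le D$. ∎

## §3 Run time estimation at every sample size

To pass from Theorem 1 to a tail bound we use the fact that the laws whose root lies on one side of a given number form a half space. No factor depending on the number of coefficients is then lost. The next lemma is the standard maximal form of Chernoff's bound.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be independent with law $q$ on a finite set, and suppose $\mathbb E_q\varphi<0$. Put $I=\inf\{H(q'|q):\mathbb E_{q'}\varphi\ge0\}$. Then*

$$\Pr\Big(\sum_{i\le n}\varphi(Z_i)\ge0\ \text{ for some }n\ge R\Big)\le e^{-RI}.$$

*Proof.* Suppose $\varphi>0$ with positive probability. Then $\mathbb Ee^{c\varphi}$ attains its minimum $M<1$ at some $c>0$. The law $q'=qe^{c\varphi}/M$ has $\mathbb E_{q'}\varphi=0$ and $H(q'|q)=-\log M$. On the event in question, the mean one martingale $M^{-n}\exp(c\sum_{i\le n}\varphi(Z_i))$ reaches $M^{-R}$. By Ville's maximal inequality this has probability at most $M^R\le e^{-RI}$.

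If instead $\varphi\le0$ almost surely, the event has probability $M^R$ with $M=\Pr(\varphi=0)$. When $M>0$, take $q'$ to be $q$ conditioned on $\varphi=0$, so that again $H(q'|q)=-\log M$. ∎

Let $\check\eta_n$ be the root belonging to the empirical law of the first $n$ full outcomes. This estimate does not use $\theta$, and it is the one whose linear part has the variance (1).

**Theorem 2.** *Suppose $0<\theta<1$ and $L\le D$. For all $R\ge1$ and $z>0$,*

$$\Pr\Big(\sup_{n\ge R}|\Psi(\hat\eta_n)-\Psi(\eta)|>z\Big)\le2e^{-27Rz^2/32},\tag{8}$$

$$\Pr\Big(\sup_{n\ge R}|\Phi(\check\eta_n)-\Phi(\eta)|>z\Big)\le2e^{-Rz^2/D}.\tag{9}$$

*In particular,*

$$\mathbb E\sup_{n\ge R}|\Psi(\hat\eta_n)-\Psi(\eta)|^2\le 2.01/R .\tag{10}$$

*No constant greater than 1 can replace $27/32$ in (8), and the exponent in (9) cannot be multiplied by a constant greater than 1.*

*Proof.* Define $x<\eta$ by $\Psi(x)=\Psi(\eta)+z$, and let $\varphi(L)=x^L-b$. This has negative mean. If $\Psi(\hat\eta_n)>\Psi(\eta)+z$, then $\hat\eta_n<x$ and so $\sum_{i\le n}\varphi(L_i)\ge0$. Any $q'$ with $\mathbb E_{q'}\varphi\ge0$ has $\eta(q')\le x$, and hence $H(q'|q)\ge27z^2/32$ by Theorem 1(a) and (4). Lemma 2 bounds this tail by $e^{-27Rz^2/32}$.

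The other tail is empty if $z\ge\Psi(\eta)$. Otherwise define $x$ by $\Psi(x)=\Psi(\eta)-z$ and use $\varphi=b-x^L$. This proves (8). The same argument, with Theorem 1(b) and $\varphi=\pm(x^L-1)$, proves (9). Integrating the smaller of 1 and the bound (8) gives (10), since $\frac{32}{27}(1+\log2)<2.01$.

Suppose (8) held with a constant $c$ in place of $27/32$. Let $q$ have mass $w$ at $D$ and $1-w$ at 1. With probability $(1-w)^R$ we have $\hat\eta_R=b$. Letting $R\to\infty$ gives

$$c\,(\Psi(\eta)-\Psi(b))^2\le-\log(1-w).$$

As $D\to\infty$ we have $\Psi(b)\to0$ and $\eta^D\to1+a/w$. Letting $\theta\to0$ next makes $\Psi(\eta)^2\to w$. Finally $w\to0$ gives $c\le1$.

For (9), let every non-goal descent have length 1. Then $\check\eta_R=1$ with probability $(1-\theta)^R$, while $\Phi(\eta)^2/D\sim\theta$ as $\theta\to0$. The same argument applies. ∎

### Counting iterations

Let $R(t)=\max\{n:L_1+\dots+L_n\le t\}$ be the number of descents completed in $t$ non-goal iterations, and set $\hat\eta_0=b$. For $t\ge2D$ put $R_0=\lfloor t/(2\beta)\rfloor$. The variables $L_i/D$ lie in $[0,1]$, and the sum of the first $R_0$ has mean at most $t/(2D)$. So the multiplicative Chernoff bound applies, and we have

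$$R_0\ge\frac t{4\beta},\qquad \Pr(R(t)<R_0)\le e^{-t/(6D)}.\tag{11}$$

**Corollary 1.** *Let $0<\varepsilon,\delta\le1$ and $t\ge44\,D\eta^D\varepsilon^{-2}\log(4/\delta)$. With probability at least $1-\delta$,*

$$e^{-\varepsilon}\le\frac{\log\hat\eta_n}{\log\eta}\le e^{\varepsilon}\qquad\text{for all }n\ge R(t).$$

*Proof.* By (3), $\Psi(\eta)^2\ge\beta/(D\eta^D)$, so $R_0\Psi(\eta)^2\ge t/(4D\eta^D)$. Apply (8) with $R=R_0$ and $z=\varepsilon\Psi(\eta)/3$. The exceptional events in (8) and (11) each have probability at most $\delta/2$. Outside them $|\log(\Psi(\hat\eta_n)/\Psi(\eta))|\le\varepsilon/2$, and (7) gives the result. ∎

**Remark 1.** An error in the prior value of $\kappa$ is not amplified. Indeed $\log\hat\eta_n$, as a function of $\kappa$, is the inverse of the empirical cumulant generating function. It is therefore increasing, concave and zero at $0$. Multiplying $\kappa$ by $c$ multiplies it by a number between 1 and $c$.

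### The asymptotic variance

Since $\eta(q)$ is smooth on the simplex, the delta method gives $R\,\mathbb E(\hat\eta_R-\eta)^2\to V$, where

$$V=\frac{\operatorname{var}(\eta^L)}{h'(\eta)^2}=\frac{(1-\theta)f(\eta^2)-\theta}{f'(\eta)^2}.\tag{12}$$

This is the classical asymptotic variance; compare [4, Theorem 3.1]. For fixed $q$ it is $O(\theta^2)$, against order $\theta$ in (1). We use it to show that (10) has the right order throughout almost all of the possible range $\kappa/D\le\gamma\le\kappa$.

**Proposition 1.** *If $\theta\le1/2$ and $2\kappa/D\le\gamma\le\kappa/2$, there is a law with root $\eta=e^\gamma$ for which*

$$\lim_{R\to\infty}R\,\mathbb E|\Psi(\hat\eta_R)-\Psi(\eta)|^2\ge1/400 .$$

*Proof.* Put $y=\gamma D$ and $X=\gamma L$. Then $e^y-1\ge2a$ and $e^\gamma-1\le a/2$. Place at $D$ the mass

$$w=\frac{a}{4(1+y)(e^y-1)} .$$

The root is $e^\gamma$ if, on the remaining mass, $e^X-1$ has conditional mean $(a-w(e^y-1))/(1-w)$. This number lies in $[3a/4,a]$. It is therefore realized on two consecutive positive integers at which $X\le3\kappa/2<y$.

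Since $xe^x\le(1+x)(e^x-1)$, we get $\mathbb E\,Xe^X\le a/4+(1+3\kappa/2)a\le5a/2$. Also

$$\operatorname{var}(e^X)\ge w(e^y-1-a)^2\ge \frac{a(e^y-1)}{16(1+y)} .$$

By (7) and (12) the limit equals

$$\frac{a(1+y)^2}{4ye^y}\cdot\frac{\operatorname{var}(e^X)}{(\mathbb E\,Xe^X)^2}\ \ge\ \frac{(1+y)(1-e^{-y})}{400\,y}\ \ge\ \frac1{400}.\qquad∎$$

## §4 The least worst case error

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\theta\le1/2$ be known, let $D\ge2$ and $t\ge1$ be integers, and let $\rho$ be given by (2).*

*(a) For every law $q$ on $\{1,\dots,D\}$, $\ \mathbb E(\hat\eta_n-\eta)^2\le C\rho^2$ both for $n=R(t)$ and for $n=t$.*

*(b) Every estimate $\tilde\eta$ based on $L_1,\dots,L_t$ has $\sup_q\mathbb E_q(\tilde\eta-\eta(q))^2\ge c\rho^2$.*

At most $t$ descents can be started in $t$ iterations. So $\rho$ is the minimax order whether $t$ counts iterations or descents.

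*Proof.* Put

$$\tau=\frac1{D+1/\kappa},\qquad K=\sqrt{Db^D/t},\qquad \rho'=\min\{\kappa,\ \tau\log(1+K)\}.$$

Since $\theta\le\kappa\le2\theta$, we have $\rho\le\rho'\le2\rho$. Since $b\le2$, a difference of roots lies between one and two times the difference of their logarithms.

(a) Concavity of $\log(1+x)$ and the bound $\log(1+e^x)\ge\log2+x/2$ give

$$\rho'\ge\frac\kappa4\min\{1,\sqrt{D/t}\}.\tag{13}$$

Let $\gamma_-\le\gamma_+$ be the numbers $\log\eta$ and $\log\hat\eta_n$ in increasing order, and let $\Delta=\gamma_+-\gamma_-$. Always $\Delta\le\kappa$, so (13) settles the case $t<2D$. For $t\ge2D$, the event $R(t)<R_0$ contributes at most $6\kappa^2D/t=O(\rho'^2)$ to $\mathbb E\Delta^2$, by (11) and (13).

Off this event $n\ge R_0$. Let

$$W=\sqrt{R_0}\,\sup_{k\ge R_0}|\Psi(\hat\eta_k)-\Psi(\eta)| ,$$

so that $\mathbb EW^2\le2.01$. By (3), $\gamma_-/\kappa\le1/\beta$. With (11) this gives

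$$\begin{aligned}\frac{2W}{\sqrt t}&\ge\sqrt{\gamma_-/\kappa}\,\big(\Psi(e^{\gamma_-})-\Psi(e^{\gamma_+})\big)\\
&=\sqrt{\frac a{\kappa D}}\;e^{-\gamma_+D/2}\Big(e^{\Delta D/2}-\sqrt{1-\Delta/\gamma_+}\Big)\\
&\ge(Db^D)^{-1/2}\Big(e^{\Delta D/2}-1+\frac\Delta{2\kappa}\Big).\end{aligned}$$

Thus both $e^{\Delta D/2}-1$ and $\Delta/(2\kappa)$ are at most $2WK$. Using $x\le2\log(1+x)$ on $[0,1]$ for the second, we get

$$\frac\Delta\tau=\Delta D+\frac\Delta\kappa\le6\log(1+2WK)\le6\max\{1,2W\}\log(1+K).$$

Together with $\Delta\le\kappa$ this gives $\Delta\le6\max\{1,2W\}\rho'$, and (a) follows.

(b) For $0\le\Delta\le\kappa/2$ put $\gamma=\kappa-\Delta$. The law on $\{1,D\}$ with root $e^\gamma$ gives $D$ the mass

$$w(\Delta)=\frac{e^\Delta-1}{e^{\gamma(D-1)}-1}\le\frac\Delta\gamma\le1 .$$

We have $e^\Delta-1\le2\Delta$ and $e^{\gamma(D-1)}\ge b^De^{-\Delta/\tau}/2$. Also $\gamma(D-1)\ge\kappa D/4$ and $1-e^{-x}\ge x/(1+x)$, so $1-e^{-\gamma(D-1)}\ge\tau D/4$. Therefore

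$$t\,w(\Delta)\le\frac{16}{K^2}\,\frac\Delta\tau\,e^{\Delta/\tau}.\tag{14}$$

We choose $\Delta_0,\Delta_1$ with $\Delta_1-\Delta_0\ge\rho'/64$ so that the two laws of $(L_1,\dots,L_t)$ are within $1/2$ in total variation.

If $K\ge1$, take $\Delta_0=0$ and $\Delta_1=\rho'/64$. Then $\Delta_1/\tau\le K/64$ and $e^{\Delta_1/\tau}\le2K$. By (14) the distance is at most $t\,w(\Delta_1)\le1/2$. (An atom too rare to be seen is also the device of [4, Theorem 3.6].)

If $K<1$, take $\Delta_0=\tau/4$ and $\Delta_1=\Delta_0+\tau K/64$, and write $w_i=w(\Delta_i)$. Then $w_0\le1/3$, and $tw_0\le6/K^2$ by (14). On $[\Delta_0,\Delta_1]$,

$$0\le\frac{d\log w}{d\Delta}=\frac1{1-e^{-\Delta}}+\frac{D-1}{1-e^{-\gamma(D-1)}}\le D+\frac1\Delta+\frac1\gamma\le\frac7\tau .$$

Hence $0\le w_1/w_0-1\le e^{7K/64}-1\le K/8$. Relative entropy is at most the $\chi^2$ divergence, so that of the two samples is at most

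$$t\,\frac{(w_1-w_0)^2}{w_0(1-w_0)}\le\frac9{64}.$$

By Pinsker's inequality the distance is again at most $1/2$.

In both cases the two roots differ by at least $\rho'/64$. Under one of the two laws, therefore, $\tilde\eta$ errs by at least $\rho'/128$ with probability at least $1/4$. ∎

**Remark 2.** For rational $\theta$, the lower bound persists for actual I2R2 searches with uniform restarts. Let $q$ be positive and rational, and choose $M$ so that all the numbers $M\theta$ and $M(1-\theta)q_j$ are integers. Take a goal basin of $M\theta$ points, and $M(1-\theta)q_j$ further points at height $j$. Let each point at height $j>1$ improve to one at height $j-1$. This search has law $q$. Such laws are dense, and the risk of an estimate clipped to $[1,b]$ is continuous in $q$.

**Remark 3.** If $\theta D\le1$, then $\rho$ has order $\theta\min\{1,\sqrt{D/t}\}$. For large $\theta D$ the behavior is quite different. As long as $t\le D(1-\theta)^{-D/2}$ we have $\rho\ge\theta/8$, so in the worst case no estimate beats the guess $\eta=1$ by more than a constant factor. The decay $t^{-1/2}$ begins only near $t=D(1-\theta)^{-D}$.

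## §5 Pausing descents

A complete descent costs $\beta$ iterations on average. By (12), the product of expected cost and variance for the run time estimate therefore tends to $\beta V$. We now ask whether the iterations can be better spent. Fix $D=d+1\ge2$, and let $\mathcal Q$ be the set of laws with $q_1,\dots,q_D>0$. Every I2R2 search whose fundamental polynomial has degree $D$ has such a law [1].

**Definition 2.** A *schedule* has access to independent descents with law $q$. At each iteration it either starts a new descent or advances an unfinished one, and it learns only whether that descent has now finished. Its choices may depend on the past and on independent randomness. After at most $t$ iterations it returns an estimate $\tilde\eta$.

A paused descent can be resumed afterwards, so the search loses no work. For $1\le j\le d$ let

$$S_j=\Pr(L\ge j),\qquad \pi_j=q_j/S_j .$$

The vector $\pi\in(0,1)^d$ parametrizes $\mathcal Q$, and $S_{j+1}=S_j(1-\pi_j)$. Implicit differentiation gives

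$$\frac{\partial\eta}{\partial\pi_j}=\frac{S_j\big(\mathbb E[\eta^L\mid L>j]-\eta^j\big)}{h'(\eta)}.\tag{15}$$

Define

$$v_j=\Big(\frac{\partial\eta}{\partial\pi_j}\Big)^2\frac{\pi_j(1-\pi_j)}{S_j},\qquad
V^*=\min_{u_1\ge\dots\ge u_d>0}\Big(\sum_{j=1}^dS_ju_j\Big)\Big(\sum_{j=1}^d\frac{v_j}{u_j}\Big).$$

By (15), $v_j$ is the variance of the change that the $j$th iteration makes in the conditional mean of $\eta^L/h'(\eta)$. These changes are orthogonal, so $\sum_jv_j=V$.

**Lemma 3.** *(Kahalé [9, Theorem 3.1]) Consider the least concave majorant of the points $(\sum_{i\le j}S_i,\sum_{i\le j}v_i)$, $0\le j\le d$, and let $\sigma_j$ be its slope over the $j$th interval. The minimum defining $V^*$ is attained at $u_j=\sqrt{\sigma_j}$, and*

$$V^*=\Big(\sum_{j=1}^dS_j\sqrt{\sigma_j}\Big)^2 .$$

The slopes are positive and continuous in the data, since

$$\sigma_j=\min_{i\le j}\,\max_{k\ge j}\,\frac{v_i+\dots+v_k}{S_i+\dots+S_k}.$$

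**Theorem 4.** *Fix $D\ge2$, and let $\theta\in(0,1/2]$ be known.*

*(a) There is a schedule, depending only on $t$, $D$ and $\theta$, for which*

$$\mathbb E(\tilde\eta-\eta)^2=(1+o(1))\,V^*/t\qquad(t\to\infty),$$

*uniformly in $\theta$ and in $q$ on compact subsets of $\mathcal Q$.*

*(b) For every $q\in\mathcal Q$ and every neighborhood $U$ of $q$,*

$$\sup_{q'\in U}\mathbb E_{q'}(\tilde\eta-\eta(q'))^2\ge(1-o(1))\,V^*(q)/t ,$$

*uniformly in $\theta$ and over all schedules.*

*(c) $V\le V^*\le\beta V$, and the supremum of $\beta V/V^*$ over $\mathcal Q$ is $D$.*

*Proof.* To obtain uniformity in $\theta$ we estimate $\zeta=(\eta-1)/a$. Summing $\eta^L-1$ as a geometric series gives

$$\zeta=\Big(\sum_{j=1}^DS_j\eta^{j-1}\Big)^{-1}\in(0,1].$$

Since $h'(\eta)\ge1$, both $\eta$ and $\zeta$ are smooth in $(\pi,a)$ on the closed set $[0,1]^d\times[0,1]$, where $\eta=1$ at $a=0$. Write $\partial_j=\partial/\partial\pi_j$. By (15), $\partial_j\zeta\ge S_j\zeta/h'(\eta)$. So $v_j/a^2$ and $V^*/a^2$ extend to positive continuous functions on $(0,1)^d\times[0,1]$. The same holds for the minimizer $u$ of Lemma 3, which we normalize by $\sum_jS_ju_j=1$.

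(a) First complete $\lceil\sqrt t\rceil$ pilot descents. If some length in $\{1,\dots,D\}$ is missing, return $\tilde\eta=1$. Otherwise compute $\tilde\pi$, $\tilde S$ and $\tilde u$ from their empirical law $\tilde q$, and put

$$\epsilon=t^{-1/10},\qquad n_j=\lfloor(1-\epsilon)^j\,t\,\tilde S_j\tilde u_j\rfloor .$$

Start $n_1$ new descents. For $j=2,\dots,d$, give a $j$th iteration to $n_j$ of those still unfinished after $j-1$ iterations. If too few remain, or some $n_j=0$, return 1. Otherwise let $\hat\pi_j$ be the fraction of the $n_j$ that finish at that iteration, and return $\eta(\hat\pi)$. The cost is at most $D\lceil\sqrt t\rceil+(1-\epsilon)t$, which is at most $t$ for large $t$.

By Hoeffding's inequality, $\max_j|\tilde q_j-q_j|\le t^{-1/5}$ except with probability at most $2De^{-2t^{1/10}}$. Condition on such a pilot. Then, uniformly and for some $c>0$,

$$n_j=(1+o(1))\,tS_ju_j,\qquad \frac{n_{j+1}}{n_j}=(1-\epsilon)(1-\tilde\pi_j)+O(1/t)\le1-\pi_j-c\epsilon .$$

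Generate the outcomes of $j$th iterations from a Bernoulli$(\pi_j)$ sequence, with independent sequences for different $j$. The $\hat\pi_j$ are then defined even if the schedule stops early, and they are independent binomial proportions. An early stop requires $\hat\pi_j>\pi_j+c\epsilon$ for some $j$, which has probability $O(e^{-c't^{4/5}})$ with $c'>0$.

As $\zeta$ and its estimates lie in $[0,1]$, the exceptional events contribute $o(1/t)$. Taylor's theorem and $\mathbb E|\hat\pi-\pi|^4=O(t^{-2})$ give

$$\mathbb E(\zeta(\hat\pi)-\zeta)^2=\sum_j(\partial_j\zeta)^2\frac{\pi_j(1-\pi_j)}{n_j}+O(t^{-3/2})=\frac{1+o(1)}{a^2t}\sum_j\frac{v_j}{u_j}.$$

The last sum is $V^*$, which proves (a).

(b) Mark values at the given law by a superscript $0$, and fix $\epsilon>0$. Choose a closed cube about $\pi^0$, inside $U\cap\mathcal Q$, on which $S_j$, $\pi_j(1-\pi_j)$ and $\partial_j\zeta$ stay within a factor $1+\epsilon$ of their central values for all $a\in[0,1]$. Put on the cube a product $\mu$ of squared cosine densities. Each factor vanishes at its endpoints and has finite Fisher information $J$.

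It suffices to bound the risk averaged over $\mu$, and $\mathbb E$ now includes this average. By conditioning on the auxiliary randomness we may take the schedule to be deterministic.

Let $A_j$ be the number of $j$th iterations performed, and $B_j$ the number of these that finish a descent. The record of the run has likelihood $\ell=\prod_j\pi_j^{B_j}(1-\pi_j)^{A_j-B_j}$. Put

$$T_j=\partial_j\log(\mu\ell)=\partial_j\log\mu+\frac{B_j-\pi_jA_j}{\pi_j(1-\pi_j)} .$$

Given $\pi$, the quantities $B_j-\pi_jA_j$ are the final values of martingales, no two of which move at the same iteration. Hence the $T_j$ are orthogonal, and

$$\mathbb ET_j^2=J+\mathbb E\frac{A_j}{\pi_j(1-\pi_j)} .$$

With $\tilde\zeta=(\tilde\eta-1)/a$, integration by parts gives $\mathbb E[(\tilde\zeta-\zeta)T_j]=\mathbb E\,\partial_j\zeta$. Bessel's inequality now yields the van Trees bound

$$\mathbb E(\tilde\zeta-\zeta)^2\ge\sum_j\frac{(\mathbb E\,\partial_j\zeta)^2}{\mathbb ET_j^2}.\tag{16}$$

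Every schedule satisfies $A_{j+1}\le A_j-B_j$, so $\mathbb E[A_{j+1}\mid\pi]\le(1-\pi_j)\,\mathbb E[A_j\mid\pi]$. Consequently the numbers

$$u_j=\frac1t\Big(\mathbb E\frac{A_j}{S_j}+\frac J{S^0_d}\Big)$$

are positive and non-increasing in $j$. Since $\sum_jA_j\le t$, they satisfy

$$\sum_jS_j^0u_j\le1+\epsilon+O(1/t),\qquad \mathbb ET_j^2\le(1+\epsilon)^2\frac{tS_j^0u_j}{\pi_j^0(1-\pi_j^0)} .$$

Substituting in (16) and using the definition of $V^*$,

$$t\,\mathbb E(\tilde\eta-\eta)^2\ge\frac1{(1+\epsilon)^4}\sum_j\frac{v_j^0}{u_j}\ge\frac{V^*(q)}{(1+\epsilon)^4\,(1+\epsilon+O(1/t))}.$$

The implied constant depends on neither $\theta$ nor the schedule. As $\epsilon$ is arbitrary, (b) follows.

(c) The choice $u_j\equiv1$ gives $V^*\le\beta V$. If an arbitrary $u$ is scaled so that $u_1=1$, its two factors are at least $1$ and $V$. So $V^*\ge V$, and $\beta V/V^*\le\beta\le D$.

Now let $q$ tend to the law with mass $w\in(0,1)$ at $D$ and $1-w$ at 1. Then $v_j\to0$ for $j\ge2$, while $v_1$ has a positive limit. Taking $u=(1,\epsilon,\dots,\epsilon)$ with $\epsilon$ small shows that $V^*/V\to1$. Thus $\beta V/V^*\to1+w(D-1)$, and $w$ may be taken close to 1. ∎

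**Remark 4.** The uniformity in $\theta$ matters in practice, since one cannot usually tell whether a paused descent lies in the goal basin. In the range $1\ll t\ll1/\theta$ there is no need to tell. With probability at least $1-\theta t$ no restart falls there, and the actual search agrees with Definition 2.

## §6 Application to the TSP

Let $N$ cities be drawn independently and uniformly from the unit square, and let 2-change be the improvement step. Englert, Röglin and Vöcking [14, Theorem 2] prove that the longest sequence of improving 2-changes has expected length $O(N^{13/3}\log N)$. By Markov's inequality, $D=\lceil N^{4.4}\rceil$ bounds all descents with probability $1-o(1)$. If $\theta\le1/D$, then $\eta^D\le(1-1/D)^{-D}\le4$. Corollary 1 now gives the following.

**Corollary 2.** *With probability $1-o(1)$ the city set has this property. If its goal basin size is known and satisfies $\theta\le1/\lceil N^{4.4}\rceil$, then for $0<\varepsilon,\delta\le1$ a run of*

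$$176\,\lceil N^{4.4}\rceil\,\varepsilon^{-2}\log(4/\delta)$$

*or more iterations determines $\log\eta$ within a factor $e^{\varepsilon}$ with probability at least $1-\delta$.*

The bound is polynomial in $N$ even if $\theta$ is exponentially small. The condition on $\theta$ is a hypothesis, which we do not prove for random city sets. As in [1], the value of $\theta$ has to come from outside the run.
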